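# How Often Can a Prior Mislead? Martingale Bounds for the History of Posterior Means under Any Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the history of posterior means of a Bayesian reinforcement learning agent whose prior may be arbitrarily wrong. Kawaguchi and Sato use the variance of this history as an exploration bonus, and call a prior misleading when the variance fails to become small. We ask how often a prior can be misleading. Under a correct prior the means form a martingale, whereas under a wrong one they can oscillate forever. We show that a small random perturbation of the environment restores two martingale bounds, on the time scale of doublings of the sample size. The variances of the history have a bounded sum, and the means obey an upcrossing inequality. Both bounds are tight up to constant factors, and neither depends on the prior mass near the truth or near the best model. We also give an agent that, for any independent prior, is near Bayes-optimal on all but $O(\sqrt T)$ of its first $T$ steps in every MDP with positive transition probabilities. In a perturbed MDP this improves to $O(\log T)$.

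## 1 Introduction

Bayesian reinforcement learning (RL) balances exploration and exploitation by planning over future beliefs. General planners such as tree search [Asmuth and Littman, 2011] can take time exponential in the horizon. Faster methods add optimism to the posterior mean model, and their guarantees of near Bayes-optimality use the form of the Dirichlet update [Kolter and Ng, 2009; Araya-López et al., 2012].

To handle other priors, Kawaguchi and Sato [2013] proposed Prior Free Exploration Encouragement (PFEE), whose bonus contains the empirical variance of the agent's past posterior means. They call a prior *misleading* if this variance is still large at a prescribed sample size, and their main theorem assumes that it is not. This leaves open how misleading a prior can be.

A prior can postpone a change of mind to any sample size, so no single sample size is safe. We therefore count the doublings of the sample size during which the history is unsettled. We show that, in a randomly perturbed environment, the worst-case expected count has order $D\Lambda$. Here $D$ is the number of outcomes plus the inverse noise level, and $\Lambda$ is the logarithm of the inverse prior mean of the smallest transition probability. No other feature of the prior enters. Its support may exclude the truth, and it may give its best model arbitrarily little weight.

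We also bound the posterior variance with no dependence on the prior at all. This yields a fast, near Bayes-optimal agent that needs no assumption that the prior is non-misleading.

## 2 Method

We consider a Markov Decision Process (MDP) with states $S$, actions $A$, known rewards in $[0,1]$, unknown transitions and discount factor $\gamma$. Let $d=|S|\ge2$ and $H=1/(1-\gamma)$. For a nonnegative vector $v$, $|v|$ is the sum of its entries, and $e_i$ is the $i$-th unit vector.

### 2.1 Bayesian Reinforcement Learning with a Wrong Prior

Let $V^\pi(b,s)$ be the value of a policy $\pi$ averaged over models drawn from the belief $b$. Let $V^*(b,s)$ be its maximum over history-dependent policies. As in [Araya-López et al., 2012], step $t$ is a *mistake* if the agent's current policy $\pi_t$ satisfies

$$V^{\pi_t}(b_t,s_t)<V^*(b_t,s_t)-\epsilon .$$

The prior is independent across state-action pairs, and the true MDP is **not** assumed to be drawn from it.

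Fix one pair, with prior $\mu$ on the simplex and true next-state distribution $p$. For $v\in[0,\infty)^d$ and a count vector $N\in\mathbb N^d$, with $0^0=1$, define

$$\Phi(v)=\ln\int\prod_i\theta_i^{v_i}\,\mu(d\theta),\qquad m_i(N)=e^{\Phi(N+e_i)-\Phi(N)} .$$

Then $m(N)$ is the posterior mean after observing the counts $N$. We assume only that Bayes' rule is defined on all data. This is equivalent to the finiteness of

$$\Lambda=-\ln\int\min_i\theta_i\;\mu(d\theta).$$

Always $\Lambda\ge\ln d$. If half of the prior mass lies on vectors with all entries at least $\eta$, then $\Lambda\le\ln(2/\eta)$.

We may draw in advance, for each pair, an i.i.d. sequence of next states, and reveal one entry per visit. Let $N^{(n)}$ be the counts of the first $n$ entries, and let $m^{(n)}=m(N^{(n)})$. Whatever the policy, the agent's history at this pair is an initial segment of $m^{(0)},m^{(1)},\dots$

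### 2.2 Histories of Estimated Means

The transition variance term in PFEE's bonus is

$$\sigma_n^2=\frac1n\sum_{k<n}\|m^{(k)}-\bar m^{(n)}\|_2^2,\qquad \bar m^{(n)}=\frac1n\sum_{k<n}m^{(k)} .$$

This variance can miss slow drifts, so we also count upcrossings. For $0<u<w\le1$, let $U_i(u,w)$ be the supremum of the numbers $r$ for which there are times $k_1<n_1<\dots<k_r<n_r$ with

$$m_i^{(k_q)}\le u,\qquad m_i^{(n_q)}\ge w,\qquad k_{q+1}\ge2n_q .$$

The times may be chosen after seeing all the data.

If $p$ is drawn from $\mu$, the means are a bounded martingale, and both quantities are controlled by classical inequalities [Doob, 1953]. In that case, expected movement equals expected reduction of uncertainty [Augenblick and Rabin, 2021].

For a wrong prior, Berk [1966] showed that the posterior concentrates on the best-fitting models and can oscillate among them. The quantitative versions known to us depend on the prior mass near those models [Kleijn and van der Vaart, 2006; Fudenberg et al., 2023]. Sensitivity bounds such as [Simchowitz et al., 2021] need the prior to be close to the correct one. We know of no earlier bound on the whole history that is free of both requirements.

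### 2.3 Perturbed Environments

We use smoothed analysis [Spielman and Teng, 2004]. An adversary chooses the prior and a distribution $p^0$. Independent exponential noise of mean $\nu$ is then added to each entry of $p^0$, and the result is normalized. Equivalently,

$$x_i=p_i^0/\nu+\zeta_i,\qquad p=x/|x|,\qquad D:=\mathbb E|x|=d+1/\nu, \tag{1}$$

where the $\zeta_i$ are independent standard exponentials. We allow $\nu=\infty$, which makes $p$ uniform on the simplex. The law of $p$ can be singular with respect to $\mu$, so the martingale bounds cannot be transferred by a change of measure.

### 2.4 Exploring until the Means Settle

Our agent uses the one-step response of the means,

$$\chi(N)=\sum_i\big[m_i(N+e_i)-m_i(N)\big].$$

A pair is *unsettled* if its current counts satisfy $\chi>\epsilon/(12H^2)$. In a state with an unsettled action, the policy $\pi_t$ takes such an action. Elsewhere it follows an optimal policy of the posterior mean MDP. Each step costs one MDP solution and $d$ hypothetical belief updates.

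For a Dirichlet prior of total size $\alpha$, we have $\chi(N)=(d-1)/(\alpha+|N|+1)$, which is proportional to the bonus of Kolter and Ng [2009]. Hypothetical updates were used by Araya-López et al. [2012], posterior variances by Sorg et al. [2010], and increments of predicted probabilities by Bellemare et al. [2016].

## 3 Theoretical Results

We first bound the variance of the history, then its upcrossings, and finally the agent's mistakes. Unless stated otherwise, expectations are over the environment (1) and the data. Lemmas 1, 4, 5 and 6 are proved in Appendix A.

**Lemma 1.** *For every prior:*

*(a) $\Phi$ is convex, and $m_i(N+e_i)-m_i(N)=\mathrm{Var}(\theta_i\mid N)/m_i(N)\ge0$.*

*(b) $\Phi(0)=0$ and $-\Lambda\max(1,|v|)\le\Phi(v)\le0$.*

*(c) If $0\le\lambda\le1$ and $v'\ge\lambda v$ coordinatewise, then $\Phi(v')\le\lambda\Phi(v)$.*

The next lemma replaces the martingale property. It says that an observation imagined by the agent cannot concentrate a spread-out distribution of counts, however wrong the prior is. Its hypothesis is the shift property of exponential noise used by Kalai and Vempala [2005].

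**Lemma 2.** *Let $G,h:\mathbb N^d\to[0,\infty)$ satisfy $\sum_NG(N)h(N)<\infty$. Suppose that $G(N)\le(1+1/\tau)G(N+e_i)$ for all $N$ and $i$. Then*

$$\sum_NG(N)\sum_im_i(N)\big[h(N+e_i)-h(N)\big]\le\frac1\tau\sum_NG(N)h(N).$$

*Proof.* By the hypothesis and Lemma 1(a),

$$\begin{aligned}\sum_{N,i}G(N)m_i(N)h(N+e_i)&\le\Big(1+\frac1\tau\Big)\sum_{N,i}G(N+e_i)m_i(N+e_i)h(N+e_i)\\&\le\Big(1+\frac1\tau\Big)\sum_{N'}G(N')h(N').\end{aligned}$$

The last step uses $\sum_im_i(N')=1$. Subtract $\sum_NG(N)h(N)$ from both sides. □

To apply this lemma, let the observations arrive at random times. Given $x$, let $K(\tau)$ be a Poisson process of rate $|x|$, independent of the data, and write $N[\tau]=N^{(K(\tau))}$. Define

$$\ell(\tau)=-\frac{\mathbb E\,\Phi(N[\tau])}{\tau},\qquad \Delta(\tau',\tau)=\tfrac12\,\mathbb E\,\|m(N[\tau])-m(N[\tau'])\|_1^2 .$$

The quantity $\ell(\tau)$ is the agent's expected log loss per unit time. Since $\mathbb E|N[\tau]|=D\tau$, Lemma 1(b) gives $0\le\ell\le D\Lambda$.

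We can now show that the means move only when the predictions improve, up to a vanishing error.

**Lemma 3.** *For $d^2\le\tau'<\tau$,*

$$\Delta(\tau',\tau)\le\ell(\tau')-\ell(\tau)+5D\Lambda\,(d^2/\tau')^{1/3}.$$

*Proof.* Put $\rho=\tau'/\tau$ and $\omega=(d^2/\tau')^{1/3}\le1$. Let $\rho\circ N$ have independent $\mathrm{Binomial}(N_i,\rho)$ coordinates. This is the law of $N[\tau']$ given $N[\tau]=N$. Define

$$W(N)=\Phi(N)-\rho^{-1}\,\mathbb E\,\Phi(\rho\circ N).$$

Both $\Phi(N)$ and $\rho^{-1}\mathbb E\,\Phi(\rho\circ N)$ lie in $[-\Lambda|N|,0]$. Hence

$$|W(N)|\le\Lambda|N|,\qquad \mathbb E\,W(N[\tau])=\tau\big(\ell(\tau')-\ell(\tau)\big). \tag{2}$$

An extra observation survives the thinning with probability $\rho$. It follows that $W(N+e_i)-W(N)=\ln m_i(N)-\mathbb E\ln m_i(\rho\circ N)$, and so

$$\sum_im_i(N)\big[W(N+e_i)-W(N)\big]=\mathbb E\,\mathrm{KL}\big(m(N)\,\|\,m(\rho\circ N)\big). \tag{3}$$

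Next we show that $W$ is almost nonnegative when all counts are large. Let

$$c=\lceil\omega\tau/d\rceil,\qquad Q=\{N:\min_iN_i\ge c\}.$$

Since $\omega\tau\ge d^2/\omega^2\ge2d$, we have $c\le1.5\,\omega\tau/d$. For $N\in Q$, put $\lambda=\min_i(\rho\circ N)_i/N_i$. Bounding a maximum by a Euclidean norm gives

$$1-\frac{\mathbb E\lambda}{\rho}\le\Big(\sum_i\frac1{\rho N_i}\Big)^{1/2}\le\Big(\frac d{\rho c}\Big)^{1/2}\le\omega .$$

By Lemma 1(c), $\Phi(\rho\circ N)\le\lambda\Phi(N)$. As $\Phi\le0$, we obtain $W(N)\ge\omega\Phi(N)\ge-\omega\Lambda|N|$ on $Q$.

The coordinates of $N[\tau]$ are independent. Each is a Poisson variable plus an independent geometric variable with probabilities $(1-z)z^k$, where $z=\tau/(1+\tau)$. The law $G_i$ of coordinate $i$ therefore satisfies

$$G_i(k+1)\ge zG_i(k),\qquad G_i(k)\le1/\tau .$$

Since $Q$ is closed under adding observations, Lemma 2 applies to

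$$G(N)=\Pr(N[\tau]=N)\mathbf 1_Q(N),\qquad h(N)=\big(W(N)+\omega\Lambda|N|\big)\mathbf 1_Q(N).$$

On $Q$, the term $\omega\Lambda|N|$ only adds a positive amount to the left side of (3). We use Pinsker's inequality on $Q$, and $\frac12\|\cdot\|_1^2\le2$ outside $Q$. Writing $N=N[\tau]$, this gives

$$\Delta(\tau',\tau)\le\tau^{-1}\mathbb E[W(N);N\in Q]+\omega D\Lambda+2\Pr(N\notin Q). \tag{4}$$

Finally, $\Pr(N_i<c)\le c/\tau\le1.5\,\omega/d$. By independence of the coordinates, conditioning on $N_i<c$ cannot increase the mean of $|N|$. Thus

$$\Pr(N\notin Q)\le1.5\,\omega,\qquad \mathbb E[\,|N|;N\notin Q]\le1.5\,\omega D\tau .$$

By (2), the right side of (4) is at most $\ell(\tau')-\ell(\tau)+2.5\,\omega D\Lambda+3\omega$. The claim follows from $D\Lambda\ge2\ln2$. □

This gives the first main result.

**Theorem 1.** *For every prior and every $p^0$,*

$$\mathbb E\sum_{n\ge1}\frac{\sigma_n^2}{n}\le22\,D\Lambda .$$

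*Proof.* A vector whose entries sum to zero satisfies $\|\cdot\|_2^2\le\frac12\|\cdot\|_1^2$. Also, $\sigma_1=0$, and the average of a set of points minimizes the sum of squared distances to them. Hence

$$\begin{aligned}\mathbb E\sum_{n\ge1}\frac{\sigma_n^2}n&\le\sum_{n\ge1}\sum_{k=0}^n\frac{\frac12\mathbb E\|m^{(n)}-m^{(k)}\|_1^2}{n(n+1)}\\&=\int_0^1\!\!\int_0^\infty\Delta(\rho\tau,\tau)\,\frac{d\tau}\tau\,d\rho .\end{aligned}$$

The equality follows by conditioning on $x$ and using

$$\int_0^\infty\Pr(K(\tau)=n\mid x)\frac{d\tau}\tau=\frac1n,\qquad\int_0^1\binom nk\rho^k(1-\rho)^{n-k}d\rho=\frac1{n+1}.$$

Fix $\rho$ and let $\tau_0=d^2/\rho$. Since $\Delta(\rho\tau,\tau)\le2\Pr(K(\tau)\ge1)\le2\min(1,D\tau)$, the inner integral up to $\tau_0$ is at most $2+2\ln(Dd^2/\rho)$.

Beyond $\tau_0$ we use Lemma 3. Its error term integrates to $15D\Lambda$. Its main term telescopes: for every $\tau_1>\tau_0$,

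$$\int_{\tau_0}^{\tau_1}\big[\ell(\rho\tau)-\ell(\tau)\big]\frac{d\tau}\tau\le\int_{\rho\tau_0}^{\tau_0}\ell(\tau)\frac{d\tau}\tau\le D\Lambda\ln\frac1\rho .$$

Integrating over $\rho$ gives at most $4+6\ln D+16D\Lambda$. For $D\ge2$, we have $4+6\ln D\le6D\ln2\le6D\Lambda$. □

**Definition 1.** *Epoch $j$ consists of the integers $2^j\le n<2^{j+1}$. A prior is **$\epsilon$-misleading** in that epoch if $\sigma_n^2>\epsilon$ for some $n$ in it.*

**Corollary 1.** *Over an infinite lifetime, the expected number of epochs in which a prior is $\epsilon$-misleading is at most $88D\Lambda/\epsilon$.*

*Proof.* The sum of squares $n\sigma_n^2$ is nondecreasing. So for $n$ in epoch $j$, summing over $k$ in epoch $j+1$ gives

$$\sum_k\frac{\sigma_k^2}k\ge2^j\sigma_n^2\sum_k\frac1{k^2}\ge\frac{\sigma_n^2}4 .$$

Now apply Theorem 1. □

We turn to upcrossings. We fix all coordinates of $x$ but one and locate a threshold for the remaining coordinate, as in the isolation lemma [Mulmuley et al., 1987] and in the analysis of random Pareto sets [Beier and Vöcking, 2004]. Here the threshold moves as data accumulate. The next lemma provides a version of it with bounded total variation.

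**Lemma 4.** *Let $\alpha<\beta$ and $0<y\le Y$. For a bounded function $F$ on $(0,Y]$, put*

$$\Gamma(F)=\frac{\inf_z\,[F(z)-\alpha z]-\inf_z\,[F(z)-\beta z]}{\beta-\alpha}.$$

*(a) If $F(z)-\alpha z$ is nonincreasing on $(0,y]$, then $\Gamma(F)\ge y$. If $F(z)-\beta z$ is nondecreasing on $[y,Y]$, then $\Gamma(F)\le y$.*

*(b) $|\Gamma(F)-\Gamma(\tilde F)|\le2\sup|F-\tilde F|/(\beta-\alpha)$.*

*(c) If $F_\tau$ is pointwise nondecreasing in $\tau$ with values in $[-R,0]$, then $\tau\mapsto\Gamma(F_\tau)$ has total variation at most $2R/(\beta-\alpha)$.*

To control sampling noise, let *block* $j$ consist of the $n$ with $2^j\le n/|x|<2^{j+1}$. Put $j_0=\lceil\log_2(16d^2)\rceil$. For $j\ge j_0$, put $\omega_j=(d^2/2^j)^{1/4}\le\frac12$, and note that $\sum_{j\ge j_0}\omega_j<4$. Block $j$ is *regular* if

$$|N^{(n)}_l-np_l|+1\le\omega_j\,np_l$$

for every $n$ in the block and every outcome $l$.

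**Lemma 5.** *Block $j\ge j_0$ is irregular with probability at most $9\omega_j$.*

**Theorem 2.** *There is an absolute constant $C$ such that, for every prior, every $p^0$, every $i$ and all $0<u<w\le1$,*

$$\mathbb E\,U_i(u,w)\le C\Big(\ln D+\frac{D\Lambda}{\ln(w/u)}\Big).$$

*Proof.* Let $\alpha=\ln u$, $\beta=\ln w$ and $y=x_i$. Condition on $\lfloor\zeta_i\rfloor$ and on all $x_l$ with $l\ne i$. Then $y$ has density at most $2$ on a unit interval, whose right endpoint we call $Y$. Put $B=Y+\sum_{l\ne i}x_l$, so that $1\le B\le|x|+1$.

Write $v^{[z]}$ for the vector $v$ with its $i$-th coordinate replaced by $z$. For $\tau\ge1$ and $0<z\le Y$, define

$$F_\tau(z)=\Phi(\tau x^{[z]})/\tau .$$

By Lemma 1, $F_\tau$ is nondecreasing in $\tau$ and takes values in $[-\Lambda B,0]$.

Let $I_j$ be the smallest closed interval containing $\Gamma(F_\tau)$ for all $\tau\in[2^j,2^{j+1}]$, enlarged on each side by $8\omega_j\Lambda B/(\beta-\alpha)$. These intervals do not depend on $y$, and consecutive ones intersect. By Lemma 4(c), their total length over $j\ge j_0$ is at most $66\Lambda B/(\beta-\alpha)$. Using the density bound and then removing the conditioning,

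$$\mathbb E\,\#\{j\ge j_0:y\in I_j\}\le\frac{132\,(D+1)\Lambda}{\beta-\alpha}. \tag{5}$$

Now let $n$ lie in a regular block $j$. Put $\tau=n/|x|$, and let $v$ be either $N^{(n)}$ or $N^{(n)}+e_i$. Define

$$\tilde F(z)=\frac y{v_i}\,\Phi\big(v^{[v_iz/y]}\big).$$

By regularity, the argument of $\Phi$ lies coordinatewise between $(1-\omega_j)\tau x^{[z]}$ and $(1+\omega_j)\tau x^{[z]}$. Two applications of Lemma 1(c) show that the ratio of $\Phi(v^{[v_iz/y]})$ to $\Phi(\tau x^{[z]})$ lies in $[1-\omega_j,1+\omega_j]$. So does the ratio $v_i/(\tau y)$. Therefore $|\tilde F-F_\tau|\le4\omega_j\Lambda B$, and Lemma 4(b) gives $\Gamma(\tilde F)\in I_j$.

The slopes of $\tilde F$ are those of $\Phi$ in coordinate $i$. Moreover, $\ln m_i^{(n)}$ is the slope of the chord of $\Phi$ from $N^{(n)}$ to $N^{(n)}+e_i$. Convexity and Lemma 4(a) now give two implications.

- If $m_i^{(n)}\le u$, take $v=N^{(n)}$. The slopes of $\tilde F$ on $(0,y]$ are at most $\alpha$, so $y\le\max I_j$.
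- If $m_i^{(n)}\ge w$, take $v=N^{(n)}+e_i$. The slopes on $[y,Y]$ are at least $\beta$, so $y\ge\min I_j$.

Consider an upcrossing that starts in block $j\ge j_0$ and ends in block $j'$. If both blocks are regular, then the interval $I_j\cup\dots\cup I_{j'}$ contains $y$. Thus the upcrossing spans either an irregular block or a block counted in (5).

Different upcrossings span disjoint sets of blocks, because $k_{q+1}\ge2n_q$. For the same reason, at most $1+j_0+\log_2(1+|x|)$ of them start before block $j_0$. This number has expectation $O(\ln D)$. By Lemma 5, the expected number of irregular blocks is at most $36$. Adding these two contributions to (5) proves the theorem. □

The remaining results do not involve $\Lambda$. Part (a) of the next theorem is a multinomial counterpart of the Gaussian integration by parts used for disordered systems (see, e.g., [Chatterjee, 2015]).

**Theorem 3.** *For every prior and every $n\ge0$:*

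*(a) For a fixed $p$ with smallest entry $p_{\min}>0$, we have $\mathbb E\chi(N^{(n)})\le\sqrt{d/((n+1)p_{\min})}$.*

*(b) In the environment (1), we have $\mathbb E\chi(N^{(n)})\le(D-1)/(n+1)$.*

*Proof.* (a) The multinomial formula gives

$$\Pr(N^{(n)}=N)=\frac{N_i+1}{(n+1)p_i}\Pr(N^{(n+1)}=N+e_i).$$

With $\hat p=N^{(n+1)}/(n+1)$, it follows that

$$\mathbb E\chi(N^{(n)})=\mathbb E\sum_im_i^{(n+1)}\Big(\frac{\hat p_i}{p_i}-1\Big)\le\mathbb E\max_i\Big|\frac{\hat p_i}{p_i}-1\Big|\le\Big(\sum_i\frac1{(n+1)p_i}\Big)^{1/2}.$$

(b) First let $p$ be uniform. Then $N^{(n)}$ is uniform on the $C_n=\binom{n+d-1}{d-1}$ count vectors of size $n$. Since

$$\sum_{|N|=n}\sum_im_i(N+e_i)\le\sum_{|N'|=n+1}\sum_im_i(N')=C_{n+1},$$

we have $\mathbb E\chi(N^{(n)})\le C_{n+1}/C_n-1=(d-1)/(n+1)$.

In general, $p=(1-\eta)p^0+\eta p'$, where $p'=\zeta/|\zeta|$ is uniform and independent of $\eta=|\zeta|/|x|$. Generate each observation from $p'$ with probability $\eta$, and from $p^0$ otherwise. Condition on $\eta$, on these choices, and on the observations from $p^0$. Absorb those observations into the prior.

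The uniform case now gives the bound $(d-1)/(k+1)$, where $k$ is the number of observations from $p'$. Since $k$ is binomial given $\eta$, we have $\mathbb E[1/(k+1)\mid\eta]\le1/((n+1)\eta)$. Finally, $\mathbb E[1/\eta]=1+1/(\nu(d-1))$. □

To convert this into a statement about values, we use a second-order form of the simulation lemma of Kearns and Singh [2002].

**Lemma 6.** *Suppose that $\chi\le\kappa$ at every pair under the belief $b$. Then, for every history-dependent policy $\pi$ and every state $s$, $V^\pi(b,s)$ is within $6H^2\kappa$ of the value of $\pi$ in the mean MDP.*

**Theorem 4.** *Let $M_T$ be the number of mistakes in the first $T$ steps of the agent of Section 2.4. The following hold for every independent prior.*

*(a) In every MDP whose smallest transition probability $p_{\min}$ is positive,*

$$\mathbb EM_T\le\frac{48H^2|S|^{3/2}|A|}{\epsilon\,p_{\min}^{3/2}}\sqrt{T+1}.$$

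*(b) If each row of an arbitrary MDP is perturbed as in (1), then with probability at least $1-\delta$,*

$$M_T\le\frac{192H^2|S|^3|A|^2D^2}{\epsilon\,\delta^2}\big(1+\ln(T+1)\big).$$

*Proof.* Suppose that no pair is unsettled at step $t$. Then $\pi_t$ is optimal in the mean MDP. Applying Lemma 6 to $\pi_t$ and to a Bayes-optimal policy shows that the step is not a mistake.

Now condition on the true transitions $P$, and suppose that some pair is unsettled. If it is not played at step $t$, it remains unsettled, because the prior is independent. Its state is reached next with probability at least $p_{\min}$, and the agent then plays an unsettled pair. Hence $\mathbb E[M_T\mid P]$ is at most $2/p_{\min}$ times the expected number of plays of unsettled pairs in the first $T+1$ steps.

Each pair is played at most once at each value of its visit count. Therefore

$$p_{\min}\,\mathbb E[M_T\mid P]\le\frac{24H^2}\epsilon\sum_{s,a}\sum_{n=0}^T\mathbb E\big[\chi(N^{(n)}_{s,a})\mid P\big]. \tag{6}$$

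Theorem 3(a) gives (a).

For (b), averaging (6) and using Theorem 3(b) gives

$$\mathbb E[p_{\min}M_T]\le24H^2|S||A|D\,(1+\ln(T+1))/\epsilon .$$

For $\eta\le\frac12$, the event $p_i\le\eta$ implies $\zeta_i\le2\eta\sum_{l\ne i}x_l$, which has probability at most $2\eta D$. By a union bound, $p_{\min}\ge\delta/(4D|S|^2|A|)$ except with probability $\delta/2$. Markov's inequality for $p_{\min}M_T$, at level $\delta/2$, completes the proof. □

## 4 Worst-Case Examples

This section shows that the bounds on beliefs are tight.

We begin with an example of the kind given by Berk [1966]. Let $d=2$, and let the prior give equal weight to $\theta_1=\frac14$ and $\theta_1=\frac34$. When the two counts tie, $m_1=\frac12$ and $\chi=\frac14$. One further observation of outcome 1 raises $m_1$ to $\frac58$.

If $p_1=\frac12$, then $U_1(\frac12,\frac58)=\infty$ almost surely, so Theorem 2 needs the perturbation. Ties then have probability of order $n^{-1/2}$ at even $n$, which matches the rate in Theorem 3(a).

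If $p_1$ is uniform, ties have probability $1/(n+1)$ at even $n$. The expected number of ordinary upcrossings is then infinite, so the separation between upcrossings in Theorem 2 cannot be dropped.

For uniform $p$ and any $d$, Dirichlet priors of vanishing size approach equality in Theorem 3(b). It remains to show that the product $D\Lambda$ is necessary.

**Theorem 5.** *There is an absolute constant $c>0$ with the following property. Let $d\ge3$, $\nu\in(0,\infty]$, $L\ge8\ln d$ and $p^0=e_3$. Then some prior with $\Lambda\le L$ satisfies*

$$\mathbb E\sum_n\frac{\sigma_n^2}n\ge cDL,\qquad \mathbb E\,U_1(0.35,\,0.45)\ge cDL .$$

*Proof.* We build a sequence of models that improve slightly on the common outcomes while alternating on two rare ones. Let $J=\lfloor DL/24\rfloor\ge1$, and let $\lambda_j=\frac14e^{-12(J-j)/D}$ for $0\le j\le J$. Define $\theta^j_i=\lambda_j/(d-2)$ for $i\ge3$, and

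$$(\theta_1^j,\theta_2^j)=\begin{cases}(1-\lambda_j)(\frac13,\frac23)&j\text{ even},\\[2pt](1-\lambda_j)(\frac23,\frac13)&j\text{ odd}.\end{cases}$$

Every prior on these models has $\Lambda\le\ln(4d)+12J/D\le L$.

The sum $x_3+\dots+x_d$ has mean $D-2\ge D/3$ and variance $d-2\le(D-2)^2$. By Cantelli's inequality, it is at least $D/6$ with probability at least $\frac15$. Independently, $x_1+x_2\le1$ with probability $1-2/e>\frac14$. When both events occur, $q=p_1+p_2$ satisfies $q\le6(1-q)/D$ and $1-q\ge\frac13$.

The first two coordinates of every model lie in $[\frac14,\frac23]$, so their log ratios between models are at most 1 in absolute value. On the events above, therefore,

$$g_j(p):=\sum_ip_i\ln\frac{\theta_i^j}{\theta_i^{j-1}}\in\Big[\frac2D,\frac{18}D\Big]\qquad(1\le j\le J).$$

By the strong law of large numbers, every large enough integer $t$ has the following property. With probability at least $\frac1{40}$, we have $g_j(N^{(n)}/n)\in[1/D,19/D]$ for all $j$ and all $n\ge t$. Choose such a $t$ with $Je^{-t/D}\le0.01$, and work on this event.

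Put $t_j=100^jt$, and define the prior by $\mu(\theta^j)/\mu(\theta^{j-1})=e^{-t_j/D}$. The posterior log odds of $\theta^l$ against $\theta^{l-1}$ are $ng_l(N^{(n)}/n)-t_l/D$. For $2t_j\le n<4t_j$, they are at least $t/D$ when $l\le j$, and at most $-t/D$ when $l>j$. So $\theta^j$ has posterior weight at least $0.99$ throughout this range.

In this range, $m_1^{(n)}\le0.35$ for even $j$, and $m_1^{(n)}\ge0.45$ for odd $j$. This gives $U_1(0.35,0.45)\ge J/2$.

For $j\ge1$ and $4t_j\le n<8t_j$, the history contains at least $2t_j\cdot2t_{j-1}$ pairs of means at distance at least $0.1$. Since

$$\sigma_n^2=n^{-2}\sum_{k<k'<n}\|m^{(k)}-m^{(k')}\|_2^2,$$

the variance is at least an absolute positive constant there. Each of these $J$ disjoint ranges therefore contributes a constant to $\sum_n\sigma_n^2/n$. Finally, $J\ge DL/48$. □

The starting time $t$ can be arbitrarily large. Thus $D$ and $\Lambda$ bound the number of misleading epochs, but they do not bound when those epochs occur.

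## 5 Conclusion

We asked how often a prior can mislead, in the sense of keeping the history of its posterior means unsettled. In a perturbed environment, at a fixed small tolerance, the worst-case answer is of order $D\Lambda$ doublings of the sample size. The reason is that movement of the means must be paid for by a reduction in log loss, even when the prior is wrong. The posterior variance obeys bounds that hold for all priors at once, and these give near Bayes-optimal behavior with a sublinear number of mistakes.

A settled belief need not be correct, as a point-mass prior shows. Accordingly, Theorem 4 measures optimality under the agent's belief, and we do not claim that its rates are optimal. Our RL results also use independence across state-action pairs. When parameters are shared, the agent's own actions can keep its beliefs cycling [Nyarko, 1991]. It remains open whether the guarantees of Theorem 4 can be obtained from the observed history alone, without hypothetical updates.

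## A Technical Proofs

*Proof.* (of Lemma 1) Convexity follows from Hölder's inequality. The identity in (a) follows from $m_i(N+e_i)=\mathbb E[\theta_i^2\mid N]/m_i(N)$.

For (b), put $r=\max(1,|v|)$. Then $(\min_i\theta_i)^r\le\prod_i\theta_i^{v_i}\le1$, and Jensen's inequality applies to the convex function $z^r$.

For (c), the case $\lambda=0$ follows from (b). Otherwise $\prod_i\theta_i^{v'_i}\le(\prod_i\theta_i^{v_i})^\lambda$, and Jensen's inequality applies to the concave function $z^\lambda$. □

*Proof.* (of Lemma 4) In the first case of (a), the first infimum may be restricted to $z\ge y$, where $F(z)-\alpha z\ge F(z)-\beta z+(\beta-\alpha)y$. In the second case, the second infimum may be restricted to $z\le y$, where $F(z)-\beta z\ge F(z)-\alpha z-(\beta-\alpha)y$.

For (b), each infimum changes by at most $\sup|F-\tilde F|$. For (c), each infimum is nondecreasing in $\tau$ and increases by at most $R$ in total. □

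*Proof.* (of Lemma 5) Write $\omega=\omega_j$, so that $2^j\omega^4=d^2$. Except with probability $\omega$, every $x_l$ is at least $\omega/d$. Condition on such an $x$, and put $r_l=\omega2^{j-1}x_l$. Then $r_l\ge2^{j/2-1}\ge1$. Kolmogorov's maximal inequality gives

$$\Pr\Big(\max_{n<2^{j+1}|x|}|N_l^{(n)}-np_l|>r_l\Big)\le\frac{2^{j+1}x_l}{r_l^2}\le\frac{8d}{\omega^32^j}=\frac{8\omega}d .$$

If none of these $d$ events occurs, the block is regular, because $r_l+1\le2r_l\le\omega np_l$ throughout it. □

*Proof.* (of Lemma 6) Let $\xi_0,\dots,\xi_{h-1}\ge-1$, and put $\Sigma_1=\sum_t\xi_t$ and $\Sigma_2=\sum_t\xi_t^2$. We claim that

$$\prod_t(1+\xi_t)\ge1+\Sigma_1-\Sigma_1^2-5\Sigma_2 . \tag{7}$$

If $\Sigma_2\le\frac14$, then $\ln(1+\xi_t)\ge\xi_t-\xi_t^2$ for all $t$, so the product is at least $1+\Sigma_1-\Sigma_2$. If $\Sigma_2>\frac14$, the right side of (7) is negative, because $1+\Sigma_1-\Sigma_1^2\le\frac54$.

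Let $m$ be the mean transition kernel. For a model $\theta$ and a trajectory of $h$ transitions under $\pi$, put

$$\xi_t=\frac{\theta(s_{t+1}\mid s_t,a_t)}{m(s_{t+1}\mid s_t,a_t)}-1 .$$

The product in (7) is the likelihood ratio of the trajectory under $\theta$ against $m$. For a fixed trajectory, $\Sigma_1$ averages to zero over $\theta\sim b$. For a fixed $\theta$, the $\xi_t$ are martingale differences under $m$, so $\mathbb E_m\Sigma_1^2=\mathbb E_m\Sigma_2$. By Lemma 1(a), $\mathbb E_b\mathbb E_m\xi_t^2\le\kappa$.

The total variation distance between the Bayesian law of the trajectory and its law under $m$ is therefore

$$\mathbb E_m\Big(1-\mathbb E_b\prod_t(1+\xi_t)\Big)_+\le\mathbb E_b\mathbb E_m\big[\Sigma_1^2+5\Sigma_2\big]\le6h\kappa .$$

This bounds the difference between the expected rewards at step $h$. The lemma follows from $\sum_hh\gamma^h\le H^2$. □
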